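# An Optimal Sublinear Algorithm for Trace-Norm Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babichev, Ostrovskii and Bach showed that an $\ell_1$-regularized multiclass SVM can be trained with iterations far cheaper than the size of its $d\times k$ weight matrix. Their method depends on the regularizer acting entry by entry. We show that sublinear training is also possible with the trace norm, whose proximal step is a singular value decomposition. Let the features have norm at most $B$, let $R$ be the trace-norm radius, and put $\rho=BR/\varepsilon$. For the hinge and logistic losses we reach expected duality gap $\varepsilon$ in $\widetilde O(d\rho^2+\rho^4)$ operations, for any number of examples and classes. The main tool is an unbiased gradient estimate that adds only one direction to the feature subspace per mini-batch. The first term of the bound is necessary unconditionally, and the exponent of the second is optimal under the Hitting Set conjecture.

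## 1 Introduction

Consider $n$ examples $(x_i,y_i)$, where $x_i\in\mathbb R^d$, $\|x_i\|_2\le B$, and $y_i\in\{e_1,\dots,e_k\}$ encodes one of $k\ge2$ classes. We study the problem

$$\min_{U\in\mathbb R^{d\times k},\ \|U\|_*\le R}\ \frac1n\sum_{i=1}^n\ell(U^\top x_i,y_i)+\lambda\|U\|_*,\tag{1}$$

where $\lambda\ge0$ and $\|U\|_*$ is the sum of the singular values. This regularizer makes the classes share a few directions in feature space (Amit et al., 2007; Dudík et al., 2012). The loss has the Fenchel–Young form

$$\ell(z,y)=\max_{v\in\Delta_k}\{(v-y)^\top z-\mathfrak f(v,y)\},$$

with $\mathfrak f(\cdot,y)$ convex and continuous on the simplex $\Delta_k$. The two main cases are:

- the multiclass *hinge loss* $\max_l\{\mathbb 1[e_l\ne y]+z_l\}-y^\top z$, for which $\mathfrak f(v,y)=v^\top y-1$;
- the *logistic loss* $\log\sum_le^{z_l}-y^\top z$, for which $\mathfrak f(v,y)=\sum_lv_l\log v_l$.

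Let $X,Y,V$ have rows $x_i,y_i,v_i$. Then (1) is the saddle-point problem $\min_U\max_Vf(U,V)$ with

$$f(U,V)=-\langle U,G(V)\rangle-\frac1n\sum_i\mathfrak f(v_i,y_i)+\lambda\|U\|_*,\qquad G(V)=\frac1nX^\top(Y-V).$$

The duality gap $\mathrm{Gap}(\bar U,\bar V)=\max_Vf(\bar U,V)-\min_Uf(U,\bar V)$, taken over feasible $U$ and $V$, bounds the error of $\bar U$ in (1).

Babichev, Ostrovskii and Bach (2019) studied this problem with the entrywise $\ell_1$-norm. For the hinge loss they obtained a gap of order $1/\sqrt T$ after $T$ iterations of $O(d+n+k)$ arithmetic operations (a.o.'s) each. They attribute this to their choice of regularizer, and argue that no other mixed norm serves as well (their Remark 2.2 and Appendix E). In their geometry, a gradient supported on one column changes that column and only rescales the others.

We ask whether any such coordinatewise structure is needed. *Is there a sublinear algorithm when the proximal step couples all the entries, as it does for the trace norm?* There are two obstacles.

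**(a)** Changing one column rotates all the singular vectors, so the iterates cannot be updated by rescaling.

**(b)** Low rank alone does not resolve this. One has to process about $\rho^2$ examples, and up to $\rho$ singular values can exceed $R/\rho$. Multiplying each example by a $d\times\rho$ factor costs $d\rho^3$ in total, which is $\rho$ times the cost of reading the examples.

**Contributions and Outline.** We answer the question positively and determine the complexity of (1) in terms of $d$ and $\rho$. Throughout, $\widetilde O$ hides polylogarithmic factors.

- In Sec. 2 we analyze an optimistic primal-dual method that runs for $m=\widetilde O(\rho)$ rounds. It tolerates gradient errors of *constant* operator norm, provided that their matrix variance is $\widetilde O(1/m)$.
- In Sec. 3 we construct gradient estimates of this kind whose columns, over the whole run, span at most $2m$ dimensions. Outside a fixed random subspace, a mini-batch is represented by the mean of a single randomly chosen class.
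- In Sec. 4 we implement the method in $\widetilde O(d\rho^2+\rho^4)$ a.o.'s, with no pass over the data. Equivalently, $T$ sampled examples give a gap of $\widetilde O(BR/\sqrt T)$ at a cost of $\widetilde O(d+T)$ each. Up to logarithms, this is within the budget $O(d+n+k)$ at every accuracy down to the statistical level $BR/\sqrt n$. For $d\ge\rho^2$, training costs essentially the same as reading the sampled examples.
- In Sec. 5 we show that both terms are needed for the hinge loss. The bound for the second term is conditional.

**Related Work.** Large instances of (1) are usually solved with linear minimization oracles in place of projections (Dudík et al., 2012; Cox et al., 2014; Hazan and Luo, 2016). For nonsmooth losses, Thekumparampil et al. (2020) use $O(\rho^2)$ stochastic subgradients and as many leading singular vector computations. Their steps act on $d\times k$ matrices, so the total cost is at least $dk\rho^2$.

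Sublinear primal-dual methods go back to Grigoriadis and Khachiyan (1995). Clarkson et al. (2012) and Hazan et al. (2011) treated binary classification in Euclidean geometry. The semidefinite versions of Garber and Hazan (2016) solve an eigenvector problem in each iteration. Allen-Zhu and Li (2017) and Carmon et al. (2019) reduce a step of matrix multiplicative weights to $\widetilde O(\sqrt\rho)$ products with the cumulative gradient. In our setting these products would cost $\widetilde O(d\min\{k,\rho^2\}\rho^{5/2})$ in total. Quantum-inspired semidefinite solvers (Chia et al., 2020) avoid the dimension, given sampling access to the input, but have much higher powers of $1/\varepsilon$. A recent randomized Oja iteration for online PCA (arXiv:2612.21107) needs one product per round. We do not know how to use it against an opponent who reacts to the iterates, as the dual player does here. We know of no earlier bound of order $d\rho^2+\rho^4$ for (1).

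Several of our tools are borrowed. We use optimism (Rakhlin and Sridharan, 2013) against a player who moves second (Wang and Abernethy, 2018). The use of mini-batches with such a method is suggested in Remark 2.4 of Babichev et al. (2019). The margin estimate follows Clarkson et al. (2012). Approximating a covariance from the span of sampled rows is classical (Rudelson and Vershynin, 2007), and sampling only what lies outside a subspace is the idea behind Hutch++ (Meyer et al., 2021). The samplers in Sec. 4 follow Blanc and Rendle (2018) and Tang (2019). The new ingredient is the class-mean estimate and its two-sided variance bound.

## 2 Optimistic Mirror Descent on the Trace-Norm Ball

**Preliminary Reductions.** Divide $x_i$ by $B$, $U$ by $R$, and the objective by $BR$. This only rescales $\mathfrak f$ and $\lambda$, so we assume $B=R=1$ in the construction and its analysis. We write $\|\cdot\|$ for the operator norm and set

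$$L=\log(d+k+1),\qquad\gamma=1/5.$$

We count exact real operations, including elementary functions and random draws. A symmetric $m\times m$ eigendecomposition is charged $O(m^3)$ a.o.'s. The following assumption concerns only the running time.

**Assumption 1.** Given $y$, $\tau\ge0$, and $\theta\in\mathbb R^k$ with $s$ nonzero entries, one can draw a class from

$$\arg\max_{v\in\Delta_k}\Big\{\theta^\top v-\tau\,\mathfrak f(v,y)-\sum_lv_l\log v_l\Big\}$$

in $O((s+1)\log k)$ a.o.'s.

Both of our losses satisfy it. The maximizer is proportional to $\exp(\theta-\tau y)$ for the hinge loss and to $\exp(\theta/(1+\tau))$ for the logistic loss. In both cases all but $s+1$ classes have the same weight.

### 2.1 Choice of the Potential

For $S\in\mathbb R^{d\times k}$, $c\in\mathbb R$ and symmetric $A$, define

$$\mathcal D(S,c)=\begin{pmatrix}0&S&0\\S^\top&0&0\\0&0&c\end{pmatrix},\qquad\Psi(A)=\log\operatorname{tr}e^A.$$

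We abbreviate $\mathcal D(S,0)$ to $\mathcal D(S)$. Note that $\Psi(0)=L$ and $\Psi(\mathcal D(S,c))\ge\max\{\|S\|,c\}$.

Let $W=\nabla\Psi(\mathcal D(S,c))$, and let $\mathsf U(S,c)$ be twice its $(1,2)$ block. If $s_1,s_2,\dots$ are the nonzero singular values of $S$, then

$$\mathsf U(S,c)=\frac2Z\,g(SS^\top)S,\qquad g(t)=\frac{\sinh\sqrt t}{\sqrt t},\qquad Z=e^c+d+k+2\sum_i(\cosh s_i-1),\tag{2}$$

with $g(0)=1$. Put $w=e^c/Z$. Since $2\sum_i\sinh s_i\le Z-e^c$, we have

$$\langle W,\mathcal D(S',c')\rangle=\langle\mathsf U(S,c),S'\rangle+wc',\qquad\|\mathsf U(S,c)\|_*\le1-w.\tag{3}$$

In particular, $\mathsf U(S,c)$ is feasible.

### 2.2 The Iteration

Start with $S_0=H_0=0$. In round $t=1,\dots,m$, set

$$
\begin{aligned}
U_t&=\mathsf U\big(\gamma(S_{t-1}+H_{t-1}),\,\gamma\lambda t\big),\\
v_{ti}&=\arg\max_{v\in\Delta_k}\Big\{\sum_{s\le t}\xi_{si}^\top v-t\,\mathfrak f(v,y_i)-\frac1\gamma\sum_lv_l\log v_l\Big\},\qquad i\in[n],\\
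S_t&=S_{t-1}+H_t+K_t .
\end{aligned}\tag{OMD}
$$

Here $\xi_{ti}$ estimates the margins $U_t^\top x_i$. The matrix $V_t$ has rows $v_{ti}$, and $H_t+K_t$ estimates $G_t:=G(V_t)$. Only the part $H_t$ is used to predict the next gradient.

Let an orthogonal projector $P$ and a number $\sigma^2$ be chosen, possibly at random, before the first round. We impose three conditions. In each of them, expectations are conditional on everything drawn before the estimate in question, with $(H_t,K_t)$ drawn jointly.

- **(C1)** Each entry $\delta$ of $\xi_{ti}-U_t^\top x_i$ satisfies $|\delta|\le3$, $|\mathbb E\delta|\le\frac1{4m}$ and $\mathbb E\delta^2\le\frac1m$.
- **(C2)** $\mathbb EH_t=PG_t$ and $\mathbb E\|H_t-PG_t\|_F^2\le8/m$.
- **(C3)** $\mathbb EK_t=(I-P)G_t$, $\|K_t\|\le2$, $\mathbb EK_tK_t^\top\preceq\sigma^2I$ and $\mathbb EK_t^\top K_t\preceq\sigma^2I$.

**Theorem 2.1.** *Suppose that (C1)–(C3) hold and that $\mathbb E\sigma^2\le4(L+1)/m$. Then the averages $\bar U,\bar V$ of the $m$ iterates of (OMD) satisfy*

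$$\mathbb E\,\mathrm{Gap}(\bar U,\bar V)\le\frac{20(L+1)}m.$$

The proof is in Appendix B.

**Remark 2.1.** The usual variance proxy, $\mathbb E\|K_t-\mathbb EK_t\|^2$, can be of order one for the estimate below. A bound in terms of that proxy would require $\rho^2$ rounds. Condition (C3) takes the expectation before the norm, which can be smaller by a factor of about $m$.

## 3 Sampling Schemes

The proofs for this section are in Appendix C.

### 3.1 Sampling the Margins

Draw $m$ independent positions $(j_b,l_b)$ with probabilities $(U_t)_{jl}^2/\|U_t\|_F^2$, and put

$$\widehat U_t=\frac1m\sum_{b=1}^m\frac{\|U_t\|_F^2}{(U_t)_{j_bl_b}}\,e_{j_b}e_{l_b}^\top,\qquad\xi_{ti}=\mathrm{clip}_{[-2,2]}\big(\widehat U_t^\top x_i\big).\tag{Margin-SS}$$

Clipping is entrywise. If $U_t=0$, set $\widehat U_t=0$.

**Proposition 3.1.** *The scheme (Margin-SS) satisfies (C1).*

The matrices $\widehat U_1,\dots,\widehat U_m$ have at most $m^2$ nonzero entries in total. Together with $(x_i,y_i)$ they determine $v_{ti}$, so $V_t$ need not be stored.

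### 3.2 Sampling the Gradient

Before the first round, draw $m$ rows of $X$ uniformly and independently. Let $Q\in\mathbb R^{d\times r}$, $r\le m$, be an orthonormal basis of their span. Write $q_j\in\mathbb R^r$ for its $j$-th row, and put

$$P=QQ^\top,\qquad C=\frac1nX^\top X,\qquad\kappa=\|(I-P)C(I-P)\|.$$

In round $t$, draw $m$ independent pairs $(a_b,l_b)$ as follows. Choose $i$ uniformly. With probability $1/2$, return $x_i$ and its true class. Otherwise, return $-x_i$ and a class drawn from $v_{ti}$. Then

$$2\,\mathbb E[a_be_{l_b}^\top]=G_t,\qquad\mathbb E[a_ba_b^\top]=C.\tag{4}$$

**Inside the Subspace.** Computing $Q^\top a_b$ for every $b$ would run into obstacle (b). Instead, for each $b$ we draw $m$ fresh indices $j$ with probabilities $p_j=\|q_j\|_2^2/r$. Let $\alpha_b$ be the average of the resulting vectors $(a_b)_j\,q_j/p_j$. If $r=0$, this part is omitted.

**Outside the Subspace.** Here we keep only the class $l_1$ of the first pair. Let $\bar a$ be the mean of those $a_b$ for which $l_b=l_1$. The two parts of the estimate are

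$$H_t=\frac2m\sum_{b=1}^mQ\alpha_be_{l_b}^\top,\qquad K_t=2(I-P)\,\bar a\,e_{l_1}^\top.\tag{Grad-SS}$$

**Proposition 3.2.** *The scheme (Grad-SS) satisfies (C2) and (C3) with $\sigma^2=4(\kappa+1/m)$. Moreover, $\mathbb E\kappa\le L/m$.*

The two variance bounds in (C3) hold for different reasons. On the feature side, the dual player cannot change the second moment in (4), so a subspace chosen once works in every round. On the class side, a rare class is seldom selected, while a frequent class has many members in the batch and hence an accurate mean. These two effects balance at every class frequency, and the frequencies need not be known.

## 4 Sublinear Algorithm

We now implement (OMD) with these schemes, without forming any dense $d\times k$ matrix.

**Factored Updates.** Each $K_t$ has rank at most one. Hence the columns of all the estimates lie in a space of dimension at most $2m$. We keep an orthonormal basis $\widetilde Q\in\mathbb R^{d\times2m}$ of this space, starting from $Q$ and leaving unused columns equal to zero. Computing $\bar a$ and $K_t$, and extending the basis by one Gram–Schmidt step, takes $O(dm)$ a.o.'s per round. Columns already in the basis never change.

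Write $S_{t-1}+H_{t-1}=\widetilde QM_t$, where $M_t\in\mathbb R^{2m\times k}$ has zero rows in the unused positions. The difference $M_{t+1}-M_t$ represents $2H_t+K_t-H_{t-1}$, so it has at most $2m+1$ nonzero columns. The coordinates of $H_t$ are given by the $\alpha_b$, which cost $O(m^2)$ each.

Place the columns of $M_t$ at the leaves of a binary tree of depth $\lceil\log_2k\rceil$, creating nodes when they are first used. Each node stores the sum of $uu^\top$ over the columns $u$ below it. Changing one column costs $O(m^2\log k)$. The root holds $M_tM_t^\top$, and (2) gives

$$U_t=\widetilde Q\,\Theta_tM_t,\qquad\Theta_t=\frac{2\gamma}{Z_t}\,g(\gamma^2M_tM_t^\top).$$

Both $\Theta_t$ and the normalizer $Z_t$ come from one eigendecomposition, at cost $O(m^3)$.

**Sampling.** The inner product of $\Theta_t^2$ with the matrix at a node equals the sum of $\|U_te_l\|_2^2$ over the leaves below it. Descending the tree therefore draws $l$ with probability proportional to $\|U_te_l\|_2^2$, in $O(m^2\log k)$ a.o.'s. The value at the root is $\|U_t\|_F^2$.

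Given $l$, compute $u=\Theta_tM_te_l$. Let $\tilde q_j$ be the rows of $\widetilde Q$. Propose $j$ with probability proportional to $\|\tilde q_j\|_2^2$, using an alias table built once per round, and accept it with probability

$$\frac{(\tilde q_j^\top u)^2}{\|\tilde q_j\|_2^2\,\|u\|_2^2}.$$

An accepted index has probability proportional to $(\tilde q_j^\top u)^2=(U_t)_{jl}^2$. A trial costs $O(m)$ and succeeds with probability $1/\operatorname{rank}\widetilde Q\ge1/(2m)$. So each position in (Margin-SS) costs $O(m^2\log k)$ in expectation.

To draw a class from $v_{ti}$, compute $\sum_{s\le t}\xi_{si}$ from the stored matrices $\widehat U_s$. This vector has at most $m^2$ nonzero entries. By Assumption 1, the whole step costs $O(m^2\log k)$.

**Tracking the Averages.** We have $\bar U=\widetilde Q\Gamma$ with $\Gamma=\frac1m\sum_t\Theta_tM_t$. Store the prefix sums of the $\Theta_t$. A column of $M_t$ that stays constant over an interval of rounds contributes a difference of two prefix sums times that column. This costs $O(m^2)$ per column change, and there are $O(m^2)$ changes.

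> **Algorithm 1: Sublinear trace-norm classifier**
>
> 1. Draw $m$ rows and compute $Q$. Initialize $\widetilde Q$ with $Q$, and set $M_1=0$.
> 2. For $t=1,\dots,m$:
>    - compute $\Theta_t$ from the root of the tree;
>    - draw and store $\widehat U_t$ by (Margin-SS);
>    - draw the pairs $(a_b,l_b)$, and compute the $\alpha_b$ and $K_t$;
>    - extend $\widetilde Q$, and update $\Gamma$ and the tree on the columns that change.
> 3. Complete $\Gamma$. Return $\bar U$ as the pair $(\widetilde Q,\Gamma)$, and $\bar V$ implicitly as $(\widehat U_1,\dots,\widehat U_m)$.

Step 1 costs $O(dm^2)$, and each round costs $O(dm+m^3\log k)$. Combining this with Theorem 2.1 and Propositions 3.1–3.2, and restoring $B$ and $R$, proves our main result.

**Theorem 4.1.** *Under Assumption 1, Algorithm 1 reads at most $m^2+m$ examples and uses $O(dm^2+m^4\log k)$ a.o.'s in expectation. Its output is feasible and satisfies*

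$$\mathbb E\,\mathrm{Gap}(\bar U,\bar V)\le\frac{20\,BR\,\big(1+\log(d+k+1)\big)}m.$$

*In particular, for $\rho=BR/\varepsilon\ge1$, problem (1) with the hinge or logistic loss is solved to expected accuracy $\varepsilon$ in $O(d\rho^2L^2+\rho^4L^5)$ a.o.'s.*

**Remark 4.1.** For the hinge loss, $\bar V$ can also be written out, each row as a sparse vector plus a constant vector. At most $m+1$ unnormalized weights of a row change per round, so we can average lazily with prefix sums of the reciprocal normalizers, as Babichev et al. do. This takes $O(nm^2\log k)$ further a.o.'s. With $T=m^2\le d+n+k$, the total cost is $\widetilde O((d+n+k)T)$.

**Remark 4.2.** For any other Fenchel–Young loss whose maximizer in Assumption 1 is computable in $O(k)$ a.o.'s, Theorem 4.1 holds with an additional cost of $O(km^2)$.

## 5 Lower Bounds

Both bounds concern the hinge loss with $\lambda=0$, and require only primal accuracy. They are proved in Appendix D. The first is a standard information argument; compare Clarkson et al. (2012).

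**Proposition 5.1.** *Let $k=2$, $B=1$, $R=1/\sqrt2$, $\varepsilon\le1/4$ and $n\ge\varepsilon^{-2}$. An algorithm with expected error at most $\varepsilon$ on every instance of (1) must, on some instance, read at least $d\rho^2/64$ entries of $X$ in expectation.*

The term $\rho^4$ cannot be explained by data access, since Algorithm 1 reads only $\widetilde O(d\rho^2)$ entries. We use the randomized form of a conjecture of Abboud et al. (2016).

**Hitting Set conjecture.** There is no $c>0$ such that, for every constant $c_0$, the following can be decided with bounded error in time $O(N^{2-c})$. Given lists $\mathcal A,\mathcal B$ of $N$ binary vectors of length at most $c_0\log N$, is every $b\in\mathcal B$ orthogonal to some $a\in\mathcal A$?

**Theorem 5.1.** *Under this conjecture, there is no $c>0$ for which (1) can be solved to expected accuracy $\varepsilon$ in expected time*

$$(n+k+\rho^{4-c})\cdot\mathrm{poly}\big(d,\log(nk\rho)\big).$$

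Thus the exponent $4$ persists even when the whole dataset may be read. Backurs et al. (2017) proved fine-grained lower bounds for kernel methods and neural networks at high accuracy. Our use of Hitting Set for a task that only has to succeed on most vectors follows Rohatgi (2019).

## 6 Conclusion and Perspectives

Sublinear multiclass training does not require a coordinatewise regularizer. For the trace norm, it is enough to confine the gradient estimates to a slowly growing subspace. Three questions remain open.

- Our bound is optimal as a function of $d$ and $\rho$. When $n$ or $k$ is much smaller than $\rho^2$, the best replacement for $\rho^4$ is unknown.
- Condition (C3) controls errors only in the operator norm. Schatten norms with exponent between $1$ and $2$ would need a finer estimate.
- We used that the examples have fixed weights. In hard-margin problems the dual player reweights them, and a subspace chosen in advance need not suffice.

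## A Auxiliary Lemmas

We use two known facts about symmetric matrices. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+E}\le\operatorname{tr}(e^Ae^E)$. For fixed $A$ and independent bounded $E_b$, Tropp (2012, Lemma 3.4) gives

$$\mathbb E\operatorname{tr}\exp\Big(A+\sum_bE_b\Big)\le\operatorname{tr}\exp\Big(A+\sum_b\log\mathbb Ee^{E_b}\Big).\tag{5}$$

**Lemma A.1.** *Let $W=\nabla\Psi(A)$, and let $E,F$ be symmetric. If $\|F\|\le1$, then*

$$\Psi(A+F)\le\Psi(A)+\langle W,F+F^2\rangle.\tag{6}$$

*If $\|F\|\le1/2$, then*

$$\Psi(A+E+F)\le\Psi(A)+\langle W,E+F\rangle+\|E\|^2+2\langle W,F^2\rangle.\tag{7}$$

*Proof.* Golden–Thompson gives $\Psi(A+F)-\Psi(A)\le\log\langle W,e^F\rangle$. Inequality (6) follows because $e^z\le1+z+z^2$ on $[-1,1]$.

Next, $\langle W,e^E\rangle=\mathbb Ee^\zeta$ for a random eigenvalue $\zeta$ of $E$ with mean $\langle W,E\rangle$. Hoeffding's lemma therefore gives

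$$\Psi(A+E)\le\Psi(A)+\langle W,E\rangle+\|E\|^2/2.$$

Apply these two bounds to the right side of $\Psi(A+E+F)\le\frac12\Psi(A+2E)+\frac12\Psi(A+2F)$ to obtain (7). ∎

**Lemma A.2.** *In the setting of Sec. 3.2, $\mathbb E\kappa\le\log(d+1)/m$.*

*Proof.* Let $z_1,\dots,z_m$ be the sampled rows. Fix $\theta>0$ and put $\theta'=1-e^{-\theta}$. Since $\|z_b\|_2\le1$, we have $e^{-\theta z_bz_b^\top}\preceq I-\theta'z_bz_b^\top$. Using $\log A\preceq A-I$, we get $\log\mathbb Ee^{-\theta z_bz_b^\top}\preceq-\theta'C$. By (5) and monotonicity of the trace exponential,

$$\mathbb E\operatorname{tr}\exp\Big(m\theta'C-\theta\sum_bz_bz_b^\top\Big)\le d.$$

If $\kappa>0$, some unit vector $u$ orthogonal to all the $z_b$ has $u^\top Cu=\kappa$. The trace is then at least $e^{m\theta'\kappa}$. Allowing also for $\kappa=0$, we obtain $\mathbb Ee^{m\theta'\kappa}\le d+1$. Apply Jensen's inequality and let $\theta\to\infty$. ∎

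## B Proof of Theorem 2.1

Since $f$ is convex-concave, $m\,\mathrm{Gap}(\bar U,\bar V)\le\mathcal R_V+\mathcal R_U$, where

$$\mathcal R_V=\max_V\sum_t[f(U_t,V)-f(U_t,V_t)],\qquad\mathcal R_U=\max_U\sum_t[f(U_t,V_t)-f(U,V_t)].$$

Let $v_{0i}$ be uniform, and put $D_t=\frac1n\sum_i\mathrm{KL}(v_{ti}\|v_{t-1,i})$.

**$1^o$. The dual regret.** Fix a row and drop $i$ and $y_i$ from the notation. Let $\varphi_t$ be the function maximized by $v_t$ in (OMD). It is a concave function plus $1/\gamma=5$ times the entropy. Hence its maximizer has positive entries, and

$$\varphi_{t-1}(v_t)\le\varphi_{t-1}(v_{t-1})-5\,\mathrm{KL}_t,\qquad\mathrm{KL}_t:=\mathrm{KL}(v_t\|v_{t-1}).$$

Sum over $t$, using $\varphi_0(v_0)=5\log k$ and $\varphi_m(v_m)\ge\sum_t\xi_t^\top v-m\mathfrak f(v)$. For every $v\in\Delta_k$, this gives

$$\sum_t\big[\xi_t^\top(v-v_t)-\mathfrak f(v)+\mathfrak f(v_t)\big]\le5\log k-5\sum_t\mathrm{KL}_t.$$

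Let $\delta_t=\xi_t-U_t^\top x$. Replacing $\xi_t$ by the true margins increases the left side by at most

$$\sum_t\delta_t^\top v_t+\max_l\Big(-\sum_t\delta_{tl}\Big).$$

By (C1), conditionally on the past,

$$\mathbb Ee^{\pm\delta_{tl}/3}\le1+\frac1{12m}+\frac1{9m}\le e^{1/(3m)}.\tag{8}$$

Thus the expected maximum is at most $3\log\sum_l\mathbb Ee^{-\sum_t\delta_{tl}/3}\le3\log k+1$. The variational formula for relative entropy gives

$$\delta_t^\top v_t\le3\,\mathrm{KL}_t+3\log\sum_lv_{t-1,l}\,e^{\delta_{tl}/3}.$$

The vector $v_{t-1}$ is determined before $\delta_t$ is drawn. By (8) and Jensen's inequality, the last term has expectation at most $1/m$. Averaging over the rows,

$$\mathbb E\mathcal R_V\le8L+2-2\sum_t\mathbb ED_t.\tag{9}$$

**$2^o$. The primal regret.** By duality of the trace and operator norms,

$$\mathcal R_U=\max\Big\{\Big\|\sum_tG_t\Big\|,\lambda m\Big\}-\sum_t\big[\langle U_t,G_t\rangle+\lambda(1-\|U_t\|_*)\big].\tag{10}$$

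Put

$$A_t=\gamma\mathcal D(S_t,\lambda t),\qquad A'_t=\gamma\mathcal D(S_{t-1}+H_{t-1},\lambda t),\qquad W_t=\nabla\Psi(A'_t).$$

Convexity of $\Psi$ and (3) give

$$\Psi(A'_t)-\Psi(A_{t-1})\le\gamma\big[\langle U_t,H_{t-1}\rangle+\lambda(1-\|U_t\|_*)\big].$$

Apply (7) with $E=\gamma\mathcal D(H_t-H_{t-1})$ and $F=\gamma\mathcal D(K_t)$, noting that $\|F\|\le2/5$:

$$\Psi(A_t)-\Psi(A'_t)\le\gamma\langle U_t,H_t-H_{t-1}+K_t\rangle+\gamma^2\|H_t-H_{t-1}\|^2+2\gamma^2\langle W_t,\mathcal D(K_t)^2\rangle.$$

Add these two inequalities and sum over $t$. On the left, $\Psi(A_0)=L$ and $\Psi(A_m)\ge\gamma\max\{\|S_m\|,\lambda m\}$. On the right, $U_t$ and $W_t$ are determined before $(H_t,K_t)$ is drawn, and

$$\mathcal D(K_t)^2=\operatorname{diag}(K_tK_t^\top,\,K_t^\top K_t,\,0).$$

Taking expectations and using (C2), (C3) and (10), we obtain

$$\mathbb E\mathcal R_U\le5L+\frac15\sum_t\mathbb E\|H_t-H_{t-1}\|^2+\frac85(L+1)+\mathbb E\Big\|S_m-\sum_tG_t\Big\|.\tag{11}$$

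**$3^o$. The prediction error.** For $t\ge2$, Jensen's and Pinsker's inequalities give

$$\|G_t-G_{t-1}\|^2\le\Big(\frac1n\sum_i\|v_{ti}-v_{t-1,i}\|_1\Big)^2\le2D_t.$$

Split $H_t-H_{t-1}$ into $P(G_t-G_{t-1})$ and the two estimation errors. By (C2),

$$\mathbb E\|H_t-H_{t-1}\|^2\le48/m+6\,\mathbb ED_t.$$

Also $\mathbb E\|H_1\|^2\le4+8/m\le12$, since $\|G_1\|_F\le2$. So the second term of (11) is at most $12+\frac65\sum_t\mathbb ED_t$.

**$4^o$. The accumulated noise.** The martingale differences $H_t-PG_t$ are orthogonal, so

$$\mathbb E\Big\|\sum_t(H_t-PG_t)\Big\|_F\le\sqrt8\le3.$$

Let $F_t=\frac14\mathcal D(K_t-(I-P)G_t)$. By (C3), $\|F_t\|\le1$. Conditionally, $F_t$ has mean zero and $\mathbb EF_t^2\preceq\sigma^2I/16$. Applying (6) along the partial sums of the $F_t$ gives

$$\mathbb E\Big\|\sum_t\big(K_t-(I-P)G_t\big)\Big\|\le4\,\mathbb E\Psi\Big(\sum_tF_t\Big)\le4L+\frac m4\mathbb E\sigma^2\le5L+1.$$

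Substituting these bounds in (11) yields

$$\mathbb E\mathcal R_U\le12L+18+\frac65\sum_t\mathbb ED_t.$$

Adding (9) proves the theorem. ∎

## C Proofs for the Sampling Schemes

### C.1 Proof of Proposition 3.1

Fix $x=x_i$ and a class $l$. Put $z=(U_t^\top x)_l$ and $\hat z=(\widehat U_t^\top x)_l$. Since $\|U_t\|_F\le\|U_t\|_*\le1$, we have $|z|\le1$. The variable $\hat z$ is an average of $m$ independent terms with mean $z$ and second moment

$$\sum_{j:\,(U_t)_{jl}\ne0}x_j^2\,\|U_t\|_F^2\le1.$$

Hence $\mathbb E(\hat z-z)^2\le1/m$. Clipping does not increase $|\hat z-z|$ and leaves an error of at most $3$. It moves $\hat z$ by at most $(|\hat z-z|-1)_+\le(\hat z-z)^2/4$, which bounds the bias by $1/(4m)$. ∎

### C.2 Proof of Proposition 3.2

**$1^o$.** Given $(a_b,l_b)$, we have $\mathbb E\alpha_b=Q^\top a_b$ and

$$\mathbb E\|\alpha_b\|_2^2\le\|Q^\top a_b\|_2^2+\frac1m\sum_{j:\,p_j>0}\frac{(a_b)_j^2\|q_j\|_2^2}{p_j}\le1+\frac rm\le2.$$

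So $H_t$ is an average of $m$ independent matrices with mean $PG_t$ and expected squared Frobenius norm at most $8$. This proves (C2).

**$2^o$.** Let $\pi_l=\Pr(l_1=l)$ and, for $\pi_l>0$, let $\mu_l=\mathbb E[a_1\mid l_1=l]$. Given all the labels in the batch, the vectors averaged in $\bar a$ are independent, and each has the law of $a_1$ given $l_1$. Therefore

$$\mathbb E[\bar ae_{l_1}^\top]=\sum_l\pi_l\mu_le_l^\top=G_t/2.$$

This gives the mean of $K_t$. The bound $\|K_t\|\le2$ follows from $\|\bar a\|_2\le1$.

By convexity, $\bar a\bar a^\top$ is dominated by the mean of $a_ba_b^\top$ over the selected class. Hence $\mathbb E\bar a\bar a^\top\preceq C$, and

$$\mathbb EK_tK_t^\top\preceq4(I-P)C(I-P)\preceq4\kappa I.$$

**$3^o$.** The matrix $\mathbb EK_t^\top K_t$ is diagonal. Given $l_1=l$, the number $N_l$ of averaged vectors has the law of $1+\mathrm{Bin}(m-1,\pi_l)$. The $l$-th diagonal entry is

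$$4\pi_l\,\mathbb E\big[\|(I-P)\bar a\|_2^2\mid l_1=l\big]\le4\pi_l\|(I-P)\mu_l\|_2^2+4\pi_l\,\mathbb E[1/N_l].$$

The first term is at most $4\kappa$, because $\pi_l\mu_l\mu_l^\top\preceq C$. The second is at most $4/m$, because

$$\mathbb E[1/N_l]=\frac{1-(1-\pi_l)^m}{m\pi_l}.$$

This proves (C3). The bound on $\mathbb E\kappa$ is Lemma A.2. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Proposition 5.1

Give every example the first label. As $U$ ranges over the feasible set, $w=U(e_1-e_2)$ ranges over the Euclidean unit ball. The objective is $1-w^\top\bar x$, where $\bar x$ is the mean row. So the error is $\|\bar x\|_2-w^\top\bar x$.

Let $\beta=4\varepsilon$, and draw $s\in\{\pm1\}^d$ uniformly. Given $s$, let the entries $X_{ij}=\pm1/\sqrt d$ be independent with means $\mu_j=\beta s_j/\sqrt d$. Then

$$\mathbb E\|\bar x\|_2\ge\beta,\qquad\mathbb E\|\bar x-\mu\|_2\le n^{-1/2}\le\varepsilon.$$

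Let $\mathcal T$ be the transcript of an algorithm that reads $q$ entries in expectation, including its random choices. Each new entry has relative entropy at most $\beta^2$ from a fair sign. The chain rule gives $I(s;\mathcal T)\le q\beta^2$. By Pinsker's inequality and the independence of the $s_j$,

$$\mathbb E\big\|\mathbb E[s\mid\mathcal T]\big\|_2^2\le2\sum_jI(s_j;\mathcal T)\le2q\beta^2.$$

Thus $\mathbb E\,w^\top\mu\le\beta^2\sqrt{2q/d}$, and the expected error is at least $3\varepsilon-16\varepsilon^2\sqrt{2q/d}$. For this to be at most $\varepsilon$, we need $q\ge d/(128\varepsilon^2)=d\rho^2/64$. ∎

### D.2 Proof of Theorem 5.1

Suppose that such a solver exists. We may assume $c\le1$. Call $a\in\mathcal A$ a *partner* of $b\in\mathcal B$ if $a^\top b=0$, and put $h=\lceil N^{c/18}\rceil$. We decide Hitting Set in time $\widetilde O(N^2/h)$.

**$1^o$. Bounding the degrees.** Process each $a$ in turn. Using $O((N/h)\log N)$ random indices, estimate how many surviving vectors $b$ it is a partner of. If the estimate exceeds $h/2$, scan $\mathcal B$ and delete those vectors.

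By Chernoff's bound, with high probability every count of at least $h$ triggers a scan, and no count below $h/4$ does. There are then at most $4N/h$ scans, and this step costs $\widetilde O(N^2/h)$. Afterwards each $a$ is a partner of at most $h$ surviving vectors.

**$2^o$. A training set.** Let $t_b^\circ\in\{0,1\}$ indicate whether the surviving vector $b$ has a partner. We recover most of these bits with one call to the solver.

Create one class for each $a$ and one for each surviving $b$. Give the latter distinct binary words $\iota_b$ of length $\lceil\log_2N\rceil$, with complements $\bar\iota_b$. Put

$$z_b=(b,\iota_b,\bar\iota_b),\qquad u_a=(a,0,0),\qquad u_b=(0,\bar\iota_b,\iota_b).$$

Then $z_b^\top u_a=a^\top b$, $z_b^\top u_b=0$, and $z_b^\top u_{b'}\ge1$ for $b'\ne b$. Add one more feature, numbered $0$, so that $d=O(\log N)$. The training set consists of:

1. two copies of $(1,-z_b)$ with label $b$, for each $b$;
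2. one copy of $-e_0$ with label $b$, for each $b$;
3. $2h$ copies of $-e_j$ with label $a$, for each $a$ and each $j\ge1$ with $(u_a)_j=0$.

There are $n=\widetilde O(Nh)$ examples, each of norm at most $B=\sqrt d$. Let $n'$ be the number of examples of types 2 and 3.

Let $U^\circ$ have columns $(0,2u_a)$ and $(t_b^\circ,2u_b)$. Its loss on type 1 is zero. For any entrywise nonnegative $U$, the example $-e_j$ with label $l$ has loss at most $1+U_{jl}$. So the total loss of $U^\circ$ is at most $n'+\sum_bt_b^\circ$. Also

$$\|U^\circ\|_*\le\sqrt d\,\|U^\circ\|_F\le2d\sqrt{2N}=:R.$$

**$3^o$. Decoding.** Let $U$ be any matrix. Subtract from each row its minimum, which changes no loss. Put

$$t_b=U_{0b},\qquad\omega_a=\sum_{j\ge1:\,(u_a)_j=0}U_{ja}.$$

The example $-e_j$ with label $l$ now has loss exactly $1+U_{jl}$, unless $l$ is the only minimizer of row $j$. In that case the loss is smaller by at most one. So types 2 and 3 contribute at least

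$$n'+\sum_bt_b+2h\sum_a\omega_a-2hd.$$

If $b$ has a partner $a$, then $u_a$ vanishes on the support of $z_b$. Comparing class $a$ with class $b$, and using $U\ge0$, shows that each type 1 example for $b$ has loss at least $(1-t_b)_+-\omega_a$. Each $a$ is used in this way by at most $2h$ examples, so the terms $\omega_a$ are absorbed. The total loss of $U$ therefore exceeds that of $U^\circ$ by at least

$$\sum_b\big[2t_b^\circ(1-t_b)_++t_b-t_b^\circ\big]-2hd=\sum_b|t_b-t_b^\circ|-2hd.$$

Run the solver with $\varepsilon=h^{-2}$, and round each $t_b$ at $1/2$. The expected number of wrong bits is at most $2(n\varepsilon+2hd)=\widetilde O(N/h)$. Since $\rho=\widetilde O(\sqrt N\,h^2)$, the call takes expected time

$$\widetilde O\big(Nh+N^{2-c/2}h^8\big)=\widetilde O(N^2/h).$$

**$4^o$. Finding partners.** Index $\mathcal A$ by binary words. Append to each $a$ its word and the complement. We can then restrict the partners of each $b$ to a prescribed prefix, by appending to $b$ ones in the positions that contradict that prefix. This does not increase any degree.

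With $\lceil\log_2N\rceil$ applications of $2^o$–$3^o$, run a binary search for a partner of every $b$ simultaneously, and check the resulting candidates. A vector that has a partner fails this check only if one of its bits was wrong. In expectation there are $\widetilde O(N/h)$ such vectors.

Finally, search $\mathcal A$ exhaustively for each failed vector, stopping at the first one that has no partner. This gives the correct answer. Conditionally on the success of $1^o$, the expected total time is $\widetilde O(N^{2-c/18})$. Truncating the run gives a bounded-error algorithm that contradicts the conjecture. ∎
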